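\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,parskip}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\W}{\mathcal{W}_2}
\newcommand{\D}{\mathcal{D}}
\newcommand{\dd}{\mathrm{d}}

\title{Wasserstein Convergence of Mean Flows\\ without Solving the Flow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mean Flow models generate a sample with one network evaluation, and Rapakoulias, Garud, Zhu and Tsiotras showed that a Mean Flow error of $\varepsilon$ gives a squared 2-Wasserstein error of at most $e\varepsilon$.
Their proof, like a later and shorter one with constant $1$, starts from the theorem that the flow matching ODE can be solved and has the correct marginals.
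That theorem already contains the case $\varepsilon=0$.
In this work, we give a half-page proof that starts from the definitions and uses no ODE, continuity equation, or Gr\"onwall inequality.
We pass the straight-line interpolant through the learned map and differentiate the Wasserstein distance to the data, using a new optimal coupling at each time.
The tower property then produces the Mean Flow residual.
The proof gives the sharp constant $1$, needs no regularity of the true velocity and no growth condition on the network, and recovers marginal preservation for smooth flows as a corollary.
\end{abstract}

\section{Introduction and Motivation}

Flow Matching \citep{liu2023,lipman2023,albergo2023} turns noise into data by integrating an Ordinary Differential Equation (ODE), at the cost of many network evaluations.
Consistency models \citep{song2023}, flow maps \citep{boffi2025} and Mean Flows \citep{geng2025} replace the integration by one learned jump.
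Since the jump is trained through a local identity, one needs to know that a small error in this identity gives a small error in the generated distribution.

\citet[Theorem 1]{rgzt2026} prove such a guarantee, $\W^2(\hat\rho_0,\rho_0)\le e\varepsilon$, and base the theory of Stochastic Transition-Map Distillation (STMD) on it.
They use a Gr\"onwall argument along the exact trajectories.
The simplest proof we know of, in \citet[Eq.~(25)]{ruscio2026}, integrates the residual along the same trajectories and obtains the constant $1$.

Both proofs take as given what we call the \emph{flow theorem}: the trajectories exist on all of $[0,1]$ and have the same marginals as the interpolant.
This input is the hardest part of either proof.
Its standard derivation constructs the trajectories, rules out blow-up, derives a continuity equation, and proves uniqueness for that equation.
It also overlaps with the conclusion, since for the exact mean velocity the Wasserstein bound says precisely that the flow carries the prior to the data.

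In this work, we observe that the statement of the bound involves only the straight-line interpolant, and that its proof needs no other path.
The simplification lies in removing the flow theorem, since the few lines that follow it in the trajectory proof leave nothing to shorten.
We contribute the following:
\begin{itemize}
\item We prove the Mean Flow bound, with constant $1$, from the chain rule, the tower property, the Cauchy--Schwarz inequality and three basic properties of $\W$.
\item We show that the bound holds even when no flow map exists, and that marginal preservation for smooth flows follows from the same estimate.
\item We carry the result over to the conditional models of STMD, where the earlier argument needs the flow theorem for every posterior distribution.
\end{itemize}

\section{Preliminaries}

\subsection{Interpolants and the Wasserstein Distance}

Let $z_0\sim\rho_0$ be a data sample and $z_1\sim\rho_1$ a prior sample in $\R^d$, both with finite second moment.
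They are usually independent, but any coupling is allowed.
Set
\begin{equation}\label{eq:v}
z_s=(1-s)z_0+sz_1\sim\rho_s,\qquad v_s(z)=\E[z_1-z_0\mid z_s=z].
\end{equation}
We fix a version of $v$ that is jointly Borel in $(z,s)$, and use \eqref{eq:v} only for almost every $s$.
Throughout, $z_s$ denotes this straight line, and $\|X\|_{L^2}=(\E\|X\|^2)^{1/2}$.

For probability measures $\mu,\nu$ on $\R^d$, let $\W(\mu,\nu)\in[0,\infty]$ be the infimum of $\|X-Y\|_{L^2}$ over all pairs with $X\sim\mu$ and $Y\sim\nu$.
We use three textbook facts \citep[Chapters 4 and 6]{villani2009}:
\begin{itemize}
\item[(W1)] $\W$ satisfies the triangle inequality.
\item[(W2)] The infimum is attained.
\item[(W3)] If $\mu_n\to\mu$ and $\nu_n\to\nu$ weakly, then $\W(\mu,\nu)\le\liminf_n\W(\mu_n,\nu_n)$.
\end{itemize}

\subsection{Mean Flows and Their Error}

For a differentiable map $f(z,s)$ with values in $\R^d$, write
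\begin{equation}
\D f(z,s)=\partial_sf(z,s)+\nabla_zf(z,s)\,v_s(z).
\end{equation}
This is the operator denoted by $\dd/\dd s$ in the Mean Flow literature.
A Mean Flow model is a network $\hat u(z,r,s)$ trained to satisfy $\hat u=v_s-(s-r)\D\hat u$, where $\D$ acts with $r$ fixed \citep{geng2025}.
Its error at the times $(r,s)$, as defined by \citet{rgzt2026}, is
\begin{equation}\label{eq:eps}
\varepsilon_{r,s}=\E\big\|\hat u(z_s,r,s)-v_s(z_s)+(s-r)\,\D\hat u(z_s,r,s)\big\|^2 .
\end{equation}
We omit the stop-gradient operator, which does not change the value.
As in their proof, $\E_s[\varepsilon_{0,s}]$ means $\int_0^1\varepsilon_{0,s}\,\dd s$.
So that \eqref{eq:eps} makes sense, we take $\hat u(\cdot,0,\cdot)$ to be $C^1$ on $\R^d\times[0,1]$.
Appendix~\ref{app:more} weakens both this convention and the moment convention above.

\section{A Direct Proof of the Mean Flow Bound}

\subsection{Pushing the Interpolant through a Map}

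Given a $C^1$ map $f$, consider the process $y_s=f(z_s,s)$.
By the chain rule, its velocity is $\dot y_s=\partial_sf(z_s,s)+\nabla_zf(z_s,s)(z_1-z_0)$.
The coefficients depend only on $z_s$, so whenever $\dot y_s$ is integrable, \eqref{eq:v} gives
\begin{equation}\label{eq:tower}
\E[\dot y_s\mid z_s]=\D f(z_s,s).
\end{equation}
The velocity $\dot y_s$ is typically large, even for a perfect model.
However, the distance from the law of $y_s$ to a fixed measure changes only through the inner product of $\dot y_s$ with an optimal displacement.
This displacement can be drawn knowing only $z_s$, so only the conditional mean \eqref{eq:tower} contributes.
This gives the following estimate, whose full proof is in Appendix~\ref{app:prop}.

\begin{proposition}\label{prop:main}
Let $0\le r<1$, let $f:\R^d\times[r,1]\to\R^d$ be $C^1$, and let $\mu_s$ be the law of $f(z_s,s)$. Then
\begin{equation}\label{eq:main}
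\W(\mu_1,\mu_r)\le\int_r^1\|\D f(z_s,s)\|_{L^2}\,\dd s .
\end{equation}
\end{proposition}

\subsection{Convergence Theory}

The main theorem is the case in which $f$ is the learned jump to time $0$.

\begin{theorem}\label{thm:main}
Let $\hat\rho_0$ be the law of $z_1-\hat u(z_1,0,1)$, and suppose that $\E_s[\varepsilon_{0,s}]\le\varepsilon$. Then
\begin{equation}\label{eq:thm}
\W^2(\hat\rho_0,\rho_0)\le\Big(\int_0^1\sqrt{\varepsilon_{0,s}}\,\dd s\Big)^2\le\varepsilon .
\end{equation}
\end{theorem}

Theorem~\ref{thm:main} contains Theorem 1 of \citet{rgzt2026}, whose right-hand side is $e\varepsilon$.
Neither distribution needs a density, and $v$ need not be continuous.

If we instead take $f$ to be an exact flow map, we obtain the marginal identity from which the earlier proofs start.

\begin{corollary}\label{cor:flow}
Suppose that $\dot Z_s=v_s(Z_s)$ has a unique solution on $[0,1]$ through every point $(z,s)$, and that its flow map is $C^1$.
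If $Z_1\sim\rho_1$, then $Z_r\sim\rho_r$ for all $r\in[0,1]$.
\end{corollary}

We turn to STMD.
Let $x_0\sim p_0$ with $m_2=\E\|x_0\|^2<\infty$, and let $x_t=\alpha_tx_0+\sigma_t\eta$, where $\eta\sim\N(0,I_d)$ is independent of $x_0$.
A conditional model approximates the posterior $p(\cdot\mid x_t)$ of $x_0$ by the law $\hat p(\cdot\mid x_t)$ of $z_1-\hat u(z_1,0,1,x_t,t)$, with an independent $z_1\sim\N(0,I_d)$.
Let $\gamma(r,s,t,x_t)$ be the error \eqref{eq:eps} of $\hat u(\cdot,\cdot,\cdot,x_t,t)$ for the target $\rho_0=p(\cdot\mid x_t)$.

\begin{corollary}\label{cor:stmd}
If $\E_{s,t,x_t}[\gamma(0,s,t,x_t)]\le\varepsilon$, then
\begin{equation}\label{eq:cond}
\E_{t,x_t}\big[\W^2\big(\hat p(\cdot\mid x_t),p(\cdot\mid x_t)\big)\big]\le\varepsilon .
\end{equation}
Next, let $\tilde p_0$ be the output law at $t=1$ when $x_1$ is replaced by a standard Gaussian.
If $\E_{s,x_1}[\gamma(0,s,1,x_1)]\le\varepsilon_1$ and $\|\hat u(z_1,0,1,x,1)-\hat u(z_1,0,1,x',1)\|_{L^2}\le L\|x-x'\|$ for all $x,x'$, then
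\begin{equation}\label{eq:end}
\W(\tilde p_0,p_0)\le\sqrt{\varepsilon_1}+L\sqrt{\alpha_1^2m_2+(1-\sigma_1)^2d}.
\end{equation}
\end{corollary}

These bounds imply Corollaries 1 and 2 of \citet{rgzt2026}, with $1$ in place of $e$.

\section{Related Literature}

\paragraph{Bounds along exact trajectories.}
\citet{boffi2025} bound $\W^2$ by $e$ times the Eulerian distillation loss, assuming a one-sided Lipschitz velocity.
\citet{rgzt2026} obtain the Mean Flow version from a differential inequality for the distance between the learned and exact maps.
The closest work is \citet{ruscio2026}.
In our notation, with $f(z,s)=z-s\hat u(z,0,s)$ and an exact trajectory $Z_s$, the argument is to write
\[
f(Z_1,1)-Z_0=\int_0^1\D f(Z_s,s)\,\dd s,
\]
apply Cauchy--Schwarz, and use $Z_s\sim\rho_s$.
The constant $1$ is therefore not new.
Integration along trajectories also appears in \citet{luo2025}, and in discrete form in \citet[Theorem 1]{song2023}.
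\citet{wang2026} use an energy identity along trajectories to obtain finite-sample rates.
Our proof does not construct $Z_s$; Table~\ref{tab:compare} compares the ingredients.

\begin{table}[ht]
\centering
\caption{Ingredients of three proofs of the bound.}\label{tab:compare}
\begin{tabular}{lccc}
\toprule
 & Rapakoulias et al. & Ruscio et al. & This work\\
\midrule
Existence of ODE solutions on $[0,1]$ & imported & imported & not used\\
Marginal identity $Z_s\sim\rho_s$ & imported & imported & not used\\
Gr\"onwall argument & used & not used & not used\\
(W1)--(W3) and a cutoff & not used & not used & used\\
\midrule
Constant & $e$ & $1$ & $1$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{The flow theorem.}
\citet{liu2023} prove marginal preservation assuming that the ODE has a unique solution.
Verifying such an assumption is a separate problem, studied for example by \citet{wan2024} and \citet{mena2025}.
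The general tools are the uniqueness theory for the continuity equation and the superposition principle \citep[Sections 8.1 and 8.2]{ags2008}.
Theorem~\ref{thm:main} depends on none of these results.

\paragraph{Curves in Wasserstein space.}
Proposition~\ref{prop:main} is a case of the inequality of \citet{bb2000}, and could be deduced from \citet[Theorem 8.3.1]{ags2008}.
Citing that theorem would bring the ODE back, as its proof uses mollification and characteristics.
Proofs without characteristics are known through Kantorovich duality and the Hopf--Lax semigroup \citep{kuwada2010,gigli2015}.
Differentiating $\W^2$ through an optimal coupling is also a classical idea \citep[Theorem 8.4.7]{ags2008}, and working with random variables in $L^2$ is the lifting of Lions; see \citet{alfonsi2020}.
We borrow both.
Our observation is that the interpolant already supplies a differentiable lift $y_s$, so that these two ideas give the Mean Flow bound with no further theory.

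\section{Examples}

\paragraph{Gaussian example.}
Let $z_0,z_1$ be independent standard Gaussians and put $\lambda_s=\sqrt{(1-s)^2+s^2}$, so that $v_s(z)=(\dot\lambda_s/\lambda_s)z$.
For $c\in\R^d$, take
\[
\hat u(z,0,s)=\frac{1-1/\lambda_s}{s}\,z+c,
\]
which is smooth at $s=0$ because $\lambda_0=1$.
Then $f(z,s)=z/\lambda_s-sc$ and $\D f=-c$, so $\varepsilon_{0,s}=\|c\|^2$.
Since $\hat\rho_0=\N(-c,I_d)$, equality holds in \eqref{eq:thm}, and the constant $1$ is sharp.
Note that $\E\|y_1-y_0\|^2=2d+\|c\|^2$.
Keeping the single coupling $(y_0,y_1)$ would thus fail even for the exact model, which is why we choose a new coupling at each time.

\paragraph{An example with no flow map.}
Let $\rho_1=\delta_0$, and let $\rho_0$ not be a point mass.
No map carries $\rho_1$ to $\rho_0$, so there is no exact one-step generator to compare with.
Theorem~\ref{thm:main} still applies.
For $\hat u=0$ it is again an equality: $v_s(z_s)=-z_0$ for $s<1$, and so $\varepsilon_{0,s}=\E\|z_0\|^2=\W^2(\delta_0,\rho_0)$.

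\section{Conclusions and Limitations}

We proved the Wasserstein bound for Mean Flows, with the sharp constant, directly from the definition of the velocity as a conditional expectation.
The gain is in the complete argument, from which the flow theorem disappears.
For a reader who takes that theorem for granted, the remaining computation of \citet{ruscio2026} is shorter than ours.
It also controls the $L^2$ distance between the learned and exact maps, whereas we compare only their laws.
Finally, like the original theorem, ours assumes a small population error at $r=0$ and does not show that training achieves it.

\appendix

\begin{center}
{\Large\bf Wasserstein Convergence of Mean Flows without Solving the Flow}\\[3pt]
{\bf Supplementary Material}
\end{center}

There are two appendices.
\begin{itemize}
\item Appendix~\ref{app:proofs} proves the results stated above. Its first two subsections are the entire proof of Theorem~\ref{thm:main}.
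\item Appendix~\ref{app:more} extends the theorem to weaker hypotheses. Nothing else depends on it.
\end{itemize}

\section{Proofs of the Main Results}\label{app:proofs}

\subsection{Proof of Proposition~\ref{prop:main}}\label{app:prop}

\begin{proof}
Suppose first that $f$ is $K$-Lipschitz. Then $y_s=f(z_s,s)$ is in $L^2$ and
\begin{equation}\label{eq:lip}
\|y_\tau-y_s\|\le K(1+\|z_1-z_0\|)\,|\tau-s| .
\end{equation}
By (W1), the function $w(s)=\W(\mu_s,\mu_r)$ is therefore Lipschitz.
As $w(r)=0$, it suffices to show that $w'(s)\le\|\D f(z_s,s)\|_{L^2}$ almost everywhere.
Fix $s\in(r,1)$ at which $w'(s)$ exists and \eqref{eq:tower} holds.
We may assume $w(s)>0$, since otherwise $s$ is a minimum and $w'(s)=0$.

Let $\pi$ be an optimal coupling of $\mu_s$ and $\mu_r$, which exists by (W2).
Given $(z_0,z_1)$, draw $\xi$ from the conditional law $\pi(\cdot\mid y_s)$.
Then $(y_s,\xi)\sim\pi$, so
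\begin{equation}\label{eq:touch}
w(\tau)^2\le\E\|y_\tau-\xi\|^2\quad\text{for all $\tau$, with equality at $\tau=s$.}
\end{equation}
The right-hand side is differentiable by \eqref{eq:lip} and dominated convergence, so the two sides have the same derivative at $s$. Hence
\begin{equation}\label{eq:key}
w(s)\,w'(s)=\E\langle y_s-\xi,\dot y_s\rangle=\E\langle y_s-\xi,\D f(z_s,s)\rangle\le w(s)\,\|\D f(z_s,s)\|_{L^2}.
\end{equation}
The middle equality is \eqref{eq:tower}: the draw of $\xi$ depends on $(z_0,z_1)$ only through $z_s$, so $\E[\dot y_s\mid z_s,\xi]=\E[\dot y_s\mid z_s]$.
Dividing by $w(s)$ proves \eqref{eq:main} for Lipschitz $f$.

For general $f$, fix a smooth, compactly supported $\chi:\R^d\to[0,1]$ with $\chi(0)=1$, and set
\[
f_n(z,s)=\chi(z/n^2)\,n\tanh\big(f(z,s)/n\big),
\]
with $\tanh$ applied to each coordinate.
Each $f_n$ is $C^1$ with compact support, hence Lipschitz, and $f_n\to f$ pointwise.
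Since $|\tanh|\le1$ and $|\tanh'|\le1$, the product rule gives
\[
\|\D f_n\|\le\|\D f\|+\frac{\sqrt d\,\|\nabla\chi\|_\infty}{n}\,\|v_s\| ,
\]
and $\|v_s(z_s)\|_{L^2}\le\|z_1-z_0\|_{L^2}$ by Jensen's inequality.
Apply \eqref{eq:main} to $f_n$ and let $n\to\infty$, using (W3).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Take $r=0$ and $f(z,s)=z-s\hat u(z,0,s)$.
Then $\mu_0=\rho_0$, $\mu_1=\hat\rho_0$ and $\D f=v_s-\hat u-s\D\hat u$, so $\|\D f(z_s,s)\|_{L^2}^2=\varepsilon_{0,s}$.
The first inequality in \eqref{eq:thm} is \eqref{eq:main}, and the second is Cauchy--Schwarz.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:flow}}

\begin{proof}
Fix $r<1$, and let $f(z,s)$ be the position at time $r$ of the solution through $(z,s)$.
This map is constant along solutions, so $\D f=0$.
By \eqref{eq:main}, $f(z_1,1)$ has the same law as $f(z_r,r)=z_r$.
Finally, $Z_r=f(Z_1,1)$, and $Z_1$ has the law of $z_1$.
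\end{proof}

\subsection{Proof of Corollary~\ref{cor:stmd}}

\begin{proof}
This deduction follows \citet{rgzt2026}.
Since $m_2<\infty$, almost every posterior has a finite second moment, and Theorem~\ref{thm:main} gives
\begin{equation}\label{eq:pointwise}
\W^2\big(\hat p(\cdot\mid x_t),p(\cdot\mid x_t)\big)\le\E_s[\gamma(0,s,t,x_t)].
\end{equation}
Averaging over $(t,x_t)$ yields \eqref{eq:cond}.

Let $\hat p_0=\E_{x_1}[\hat p(\cdot\mid x_1)]$.
For random probability measures $\mu,\nu$, convexity of the transport cost gives $\W^2(\E\mu,\E\nu)\le\E\,\W^2(\mu,\nu)$ \citep[Theorem 4.8]{villani2009}.
With \eqref{eq:pointwise} at $t=1$, this shows $\W(\hat p_0,p_0)\le\sqrt{\varepsilon_1}$.
Running the model with the same $z_1$ on the inputs $x_1=\alpha_1x_0+\sigma_1\eta$ and $\eta$ gives
\[
\W^2(\hat p_0,\tilde p_0)\le L^2\,\E\|x_1-\eta\|^2=L^2\big(\alpha_1^2m_2+(1-\sigma_1)^2d\big).
\]
Now \eqref{eq:end} follows from (W1).
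\end{proof}

\section{Additional Technical Results}\label{app:more}

Theorem 1 of \citet{rgzt2026} leaves its regularity conditions implicit.
The next result shows that our conventions can be relaxed to cover ReLU networks, heavy-tailed priors, and candidates that are singular at the data end.

\begin{proposition}
Theorem~\ref{thm:main} remains true under any combination of the following changes.
\begin{itemize}
\item[(a)] The candidate is only locally Lipschitz, and $\rho_s$ has a density for $s>0$, as it does for an independent Gaussian prior.
\item[(b)] The second moment assumptions are replaced by $\E\|z_1-z_0\|<\infty$.
\item[(c)] Regularity of the candidate is required only on $\R^d\times(0,1]$, and $s\hat u(z_s,0,s)\to0$ in probability as $s\downarrow0$.
\end{itemize}
\end{proposition}

\begin{proof}
Let $f(z,s)=z-s\hat u(z,0,s)$.

(a) By the theorems of Rademacher and Fubini, for almost every $s$ the map $f$ is almost surely differentiable at $(z_s,s)$.
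The maps $f_n$ are still Lipschitz.
Appendix~\ref{app:prop} uses the chain and product rules only at $(z_s,s)$ for almost every $s$, so it applies unchanged.

(b) Replace $\chi(z/n^2)$ by $\chi(z/n^3)$ in $f_n$, and define $y_s$, $w$ and $\xi$ from $f_n$.
Both $y_s$ and $\xi$ are bounded in norm by $n\sqrt d$.
Thus \eqref{eq:touch} gives $w(\tau)^2-w(s)^2\le4n\sqrt d\;\E\|y_\tau-y_s\|$ for all $s,\tau$, and $w^2$ is Lipschitz by \eqref{eq:lip}.
The same boundedness justifies differentiating \eqref{eq:touch} with only a first moment.
The field $\D f_n$ is the sum of a term of norm at most $\|\D f\|$ and a term of norm at most $\sqrt d\,\|\nabla\chi\|_\infty\|v_s\|/n^2$.
As in \eqref{eq:key}, for almost every $s$,
\[
(w^2)'(s)=2\,\E\langle y_s-\xi,\D f_n(z_s,s)\rangle\le2w(s)\|\D f(z_s,s)\|_{L^2}+\delta_n,
\]
where $\delta_n=4d\,\|\nabla\chi\|_\infty(1+\E\|z_1-z_0\|)/n$.
Hence $\big(\sqrt{w^2+\delta_n}\big)'\le\|\D f(z_s,s)\|_{L^2}+\frac12\sqrt{\delta_n}$, and
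\[
w(1)\le\int_r^1\|\D f(z_s,s)\|_{L^2}\,\dd s+\tfrac32\sqrt{\delta_n}.
\]
Letting $n\to\infty$ and using (W3) gives \eqref{eq:main}.

(c) For every $r>0$, \eqref{eq:main} gives $\W(\hat\rho_0,\mu_r)\le\int_0^1\sqrt{\varepsilon_{0,s}}\,\dd s$.
As $r\downarrow0$, we have $f(z_r,r)\to z_0$ in probability, so $\mu_r\to\rho_0$ weakly and (W3) gives \eqref{eq:thm}.
\end{proof}

\end{document}
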